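# When is the Template a Fréchet Mean in the Quotient Space? Translations, Bounded White Noise and the Distance to the Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image on a discrete torus is observed up to translation, with independent and identically distributed centred noise on its pixels. The Fréchet mean in the quotient space is known to be biased when the noise can leave the Voronoi cell of the template. We study the converse and find a second obstruction. Every Fréchet mean stays at distance at least about $\sigma\sqrt{2\log|K|}$ from the images fixed by a subgroup $K$, where $\sigma$ is the sub-Gaussian constant of the noise. For a bounded noise with a bounded density, and a template whose translates are more than a constant apart, we prove that there is no third obstruction: beyond this radius, up to an additive constant, a template whose noise stays in its cell is the unique Fréchet mean. The constants depend only on the law of one pixel. For an unbounded sub-Gaussian noise and templates whose contrast is bounded below, the same radius separates bounded from diverging bias.

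## Introduction

In computational anatomy [8], a template is commonly estimated by registering the observations and averaging them, that is, by computing a Fréchet mean in a quotient space. Allassonnière, Devilliers and Pennec [2] asked whether this returns the template when the deformations are translations and the white noise has a general distribution. They gave a sufficient condition for a bias. They also asked how the bias depends on the size of the image and on the distance to the singularities.

We work in their setting. The torus $\mathbb T=(\mathbb Z/N\mathbb Z)^D$, $N\ge2$, acts on $\mathbb R^{\mathbb T}$ by $(\tau\cdot y)(i)=y(i+\tau)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $[y]$ for the orbit of $y$, and $\rho([y],[z])=\min_\tau\|\tau\cdot y-z\|$. Only the orbit of $Y=t+\varepsilon$ is observed, where $t$ is the template. The Fréchet means of $[Y]$ are the orbits of the minimisers of
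$$J(\mu)=\mathbb E\min_{\tau\in\mathbb T}\|\tau\cdot\mu-Y\|^2,$$
and the bias of a Fréchet mean $[\mu]$ is $\rho([\mu],[t])$.

Except in Section 5.2, the pixels of $\varepsilon$ are independent, with a common centred non-degenerate law $\nu$ such that
$$\sigma^2=\sup_{\lambda\neq0}\frac{2}{\lambda^2}\log\mathbb E\,e^{\lambda\varepsilon(0)}<\infty. \tag{1}$$
This is the variance for Gaussian and uniform laws, and it can be larger in general.

The template is *regular* if no $\tau\ne0$ fixes it. For such a template we put $v_\tau=\tau\cdot t-t$ and
$$d(t)=\frac12\min_{\tau\ne0}\|v_\tau\|,\qquad w(t)=\min_{\tau\neq0}\frac{\|v_\tau\|^2}{\|v_\tau\|_1}.$$
We call $w(t)$ the *contrast*. If distinct grey levels of $t$ differ by at least $q$, as in a digital image, then $w(t)\ge q$. The singularities are the spaces $\mathrm{Fix}(K)$ of images fixed by a subgroup $K\neq\{0\}$. We define
$$\delta_K(y)=\mathrm{dist}(y,\mathrm{Fix}(K)),\qquad R_K=\sigma\sqrt{2\log|K|}.$$

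Theorem 1 of [2] gives a bias when $Y$ can leave the Voronoi cell of $t$, the set of points at least as close to $t$ as to its translates. Devilliers et al. [5, Section 3.1] asked whether the converse holds. They proved it for two pixels, and showed that $t$ is a local minimum of $J$ when the support of $Y$ is compact and interior to the cell. Mixon, Needham and Willey [11] proved consistency for distributions with aligned support. They also showed with a finite configuration that the converse fails for arbitrary distributions, which does not decide the case of white noise.

Other works estimate the bias. It is at most $\sigma\sqrt{8\log|\mathbb T|}$ for Gaussian noise [5], and it is asymptotically linear in a large noise level [6]. For a fixed template and a small Gaussian noise, expansions of the bias or of the minimal variance are given in [10, 13]. The radius $R_{\mathbb T}$ is known as the threshold for registering a random template in Gaussian noise [12].

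Our main result is Theorem 2. Suppose that $\nu$ has a bounded density, and that the smallest interval containing its support has finite length $a$. Then $Y$ stays in the cell of a regular template exactly when $a\le w(t)$. We find a constant $C$, depending only on $\nu$, such that on every torus:

- If $[t]$ is a Fréchet mean, then $t$ is regular, $a\le w(t)$, and $\delta_K(t)\ge R_K-C$ for every $K$.
- If $t$ is regular, $a\le w(t)$, $d(t)\ge C$, and $\delta_K(t)^2\ge R_K^2+8\sigma^2$ for every $K\ne\{0\}$, then $[t]$ is the unique Fréchet mean.

Section 1 establishes the second obstruction. Section 2 shows that the translations which move $t$ little are either few or contained in a subgroup which also moves it little. This explains why only subgroups enter the criterion. Section 3 proves the main result, and Section 4 treats unbounded noise. Section 5 considers step functions, as in [1], and rotation-invariant noise.

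In the proofs of Sections 1 to 4 we rescale so that $\sigma=1$. Independence and the Chernoff bound [3, Chapter 2] then give, for $\|y\|\le R$, $s\ge0$ and $p\geq 1$,
$$\mathbb E\,e^{\langle y,\varepsilon\rangle}\le e^{\|y\|^2/2},\qquad \mathbb E(\langle y,\varepsilon\rangle-s)_+\le 2R\,e^{-s^2/(2R^2)},\qquad (\mathbb E|\langle y,\varepsilon\rangle|^p)^{1/p}\le CR\sqrt p. \tag{2}$$
The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, $D$, $K$ or $t$.

## 1 The Fréchet mean is repelled by the singularities

Fréchet means in quotient spaces are known to avoid the singular strata [9]. Here we measure by how much. Fix a subgroup $K$. The orthogonal projection on $\mathrm{Fix}(K)$ is $Py=|K|^{-1}\sum_{\tau\in K}\tau\cdot y$, and it commutes with all translations. We define
$$\kappa_K=\sup_{\|z\|\le1}\mathbb E\max_{\tau\in K}\langle z,\tau\cdot\varepsilon\rangle .$$
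For $K=\mathbb T$ this is the constant which governs the large-noise bias in [6]. Taking for $z$ the indicator of one pixel shows that $\kappa_K>0$ when $K\neq\{0\}$.

### 1.1 Registering a second time inside a subgroup

**Lemma 1.** *Every Fréchet mean $[\mu]$ satisfies $\delta_K(\mu)\ge\kappa_K$.*

*Proof.* Let $X$ be a point of $[Y]$ closest to $\mu$, chosen measurably. For any random point $X'$ of $[Y]$,
$$\mathbb E\|X-\mu\|^2=J(\mu)\le J(\mathbb EX')\le\mathbb E\|X'-\mathbb EX'\|^2=\mathbb E\|Y\|^2-\|\mathbb EX'\|^2 .$$
The choice $X'=X$ gives $\mathbb EX=\mu$. Hence $J(\mu)=\mathbb E\|Y\|^2-\|\mu\|^2$, and $\|\mathbb EX'\|\le\|\mu\|$ for every $X'$.

Since $\varepsilon$ is centred, we may restrict the supremum defining $\kappa_K$ to vectors with $Pz=0$. Fix such a $z$ and some $\theta\in\mathbb T$. Let $X'$ maximise $\langle\theta\cdot z,X'\rangle$ among the translates of $X$ by $K$. Then $PX'=PX$, so $\mathbb EX'$ and $\mu$ have the same projection on $\mathrm{Fix}(K)$. Comparing their norms, we get
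$$\delta_K(\mu)\ge\|(I-P)\mathbb EX'\|\ge\mathbb E\max_{\tau\in K}\langle\theta\cdot z,\tau\cdot X\rangle .$$
Now average over $\theta$. The averaged maximum depends only on the orbit of $X$, so we can replace $X$ by $Y$. Thus $\delta_K(\mu)$ is at least the average of $F_\theta(t)$, where
$$F_\theta(y)=\mathbb E\max_{\tau\in K}\langle\theta\cdot z,\tau\cdot(y+\varepsilon)\rangle .$$
The function $F_\theta$ is convex. It is $K$-invariant because the law of $\varepsilon$ is translation invariant. Therefore
$$F_\theta(t)\ge F_\theta(Pt)=F_\theta(0)=\mathbb E\max_{\tau\in K}\langle z,\tau\cdot\varepsilon\rangle. \qquad\square$$

### 1.2 Size of the forbidden neighbourhood

We now bound $\kappa_K$ from below by exponential tilting. Our bounds allow an additive constant, so we may assume that $R=R_K$ is large.

Let $h(\lambda)\le1$ be the function maximised in (1). Choose $\lambda\ne0$ and a set $I\subset K$ of $k$ pixels, and put
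$$s=|\lambda|\sqrt k,\qquad z=\frac{\lambda}{s}\mathbf 1_I,\qquad \xi=\langle z,\varepsilon\rangle,\qquad\Delta=\sqrt{s^2(1-h(\lambda))+4}.$$
Then $\|z\|=1$ and $\mathbb Ee^{s\xi}=e^{(s^2-\Delta^2+4)/2}$. Let $\mathbb Q$ be the probability with density proportional to $e^{s\xi}$. By (2), for all real $\beta$,
$$\mathbb E_{\mathbb Q}\,e^{\beta(\xi-s)}\le e^{\beta^2/2+\Delta^2/2-2}.$$
With $\beta=\pm\Delta$ we get $\mathbb Q(|\xi-s|>\Delta)\le2e^{-2}$. Hence
$$\mathbb P(\xi\ge s-\Delta)\ge(1-2e^{-2})\,e^{-s(s+\Delta)}\,\mathbb Ee^{s\xi}\ge e^{-(s+\Delta)^2/2}.$$

A greedy choice gives at least $|K|/k^2$ disjoint translates of $I$ by elements of $K$. They provide as many independent copies of $\xi$. Suppose that $s+\Delta\le R-2$ and $k^2\le e^R$. Since $|K|=e^{R^2/2}$, the probability that all these copies are below $s-\Delta$ is at most $\exp(-e^{R-2})$. The negative part of their maximum has expectation at most $\mathbb E|\xi|\le1$. So for large $R$,
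$$\kappa_K\ge s-\Delta-2. \tag{3}$$

It remains to choose $\lambda$ and $k$. Note that consecutive values of $s$ differ by at most $|\lambda|$.

- Given $\eta\in(0,1)$, fix $\lambda$ with $1-h(\lambda)\le\eta^2/4$, and take the largest $k$ with $s\le(1-\eta/2)R-4$. Then $\Delta\le\eta R/2+2$ and $k\le CR^2$. By (3), $\kappa_K\ge(1-\eta)R-C$.
- If $\nu$ has bounded support, $h$ extends smoothly to $\mathbb R$ and tends to $0$ at infinity. It therefore reaches its maximum $1$ at some $\lambda_0$. Take $\lambda=\lambda_0$ if $\lambda_0\neq0$, and $\lambda=1/R$ otherwise. In both cases $1-h(\lambda)\le C/R^2$, so $\Delta$ is at most a constant $C_0$ when $s\le R$. The largest $k$ with $s\le R-2-C_0$ is at most $CR^4$, and (3) gives $\kappa_K\ge R-C$.

The function $\delta_K$ is $1$-Lipschitz and constant on orbits, so Lemma 1 yields our first result.

**Theorem 1.** *Let $\nu$ satisfy (1) and let $\eta\in(0,1)$. There is $C=C(\nu,\eta)$ such that, for every torus, template, subgroup $K$ and Fréchet mean $[\mu]$,*
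$$\delta_K(\mu)\ge(1-\eta)R_K-C,\qquad\rho([\mu],[t])\ge(1-\eta)R_K-\delta_K(t)-C.$$
*If $\nu$ has bounded support, this holds with $\eta=0$ and $C=C(\nu)$.*

## 2 Study of the translations which almost fix the template

In this section $t$ is regular and $0<w\le w(t)$. We put $\psi(\tau)=\|v_\tau\|^2$, so that $\|v_\tau\|_1\le\psi(\tau)/w$. The function $\sqrt\psi$ is even and subadditive. For $m>0$ let
$$B_m=\{\tau\in\mathbb T:\psi(\tau)\le m\}.$$

### 2.1 Linear growth or a subgroup

The next proof obtains a subgroup from a gap in the values of $\psi$. This device is classical in additive combinatorics, compare [7].

**Lemma 2.** *For every $m>0$, either $|B_m|\le32m/w^2$, or $B_{4m}$ is a subgroup.*

*Proof.* Suppose that $B_{4m}$ is not a subgroup. Then some sum $\theta$ of two of its elements satisfies $4m<\psi(\theta)\le16m$.

Translations commute, so $\tau\cdot v_\theta-v_\theta=\theta\cdot v_\tau-v_\tau$. For $\tau\in B_m$ the right side has squared norm at most $4m$. Expanding the left side gives
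$$\langle\tau\cdot v_\theta,v_\theta\rangle\ge\psi(\theta)-2m\ge\psi(\theta)/2 .$$
On the other hand,
$$\sum_{\tau\in\mathbb T}|\langle\tau\cdot v_\theta,v_\theta\rangle|\le\|v_\theta\|_1^2\le\psi(\theta)^2/w^2.$$
Hence $|B_m|\le2\psi(\theta)/w^2\le32m/w^2$. $\square$

### 2.2 Decomposition of the variance

From now on, an orbit $[\mu]$ is represented by a point $\mu$ closest to $t$. We write
$$x=\mu-t,\qquad r=\|x\|,\qquad r_\tau=\|\tau\cdot\mu-t\|\ge r,\qquad \ell_\tau=\langle\tau\cdot\mu-t,\varepsilon\rangle-\frac{r_\tau^2}2 .$$
Expanding the square in $J$ gives
$$J(\mu)=\mathbb E\|\varepsilon\|^2-2A(\mu),\qquad A(\mu)=\mathbb E\max_{\tau\in\mathbb T}\ell_\tau. \tag{4}$$
Since $A(t)\ge0$, every Fréchet mean satisfies $A(\mu)\ge0$.

**Lemma 3.** *Suppose that $K=B_{4m}$ is a subgroup. Then $\delta_K(t)^2\le2m$. Moreover there are vectors $y,z$ of norm at most $\sqrt{2m}+r$ such that*
$$\tau\cdot\mu-t=\tau\cdot z+y\qquad(\tau\in K),$$
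*and such that, for every $s>0$, all but at most $16m^2\|z\|^2/(ws)^2$ elements $\tau$ of $K$ satisfy*
$$r_\tau^2\ge\|z\|^2+\delta_K(t)^2-2s. \tag{5}$$

*Proof.* Let $u=t-Pt$, so that $\|u\|=\delta_K(t)$. For $\tau\in K$ we have $v_\tau=\tau\cdot u-u$. As $Pu=0$, the average of $\psi$ over $K$ is $2\|u\|^2$, which gives $\delta_K(t)^2\le2m$. Also $-u$ is the average of the $v_\tau$ over $K$, so $\|u\|_1\le4m/w$.

Take $z=\mu-P\mu=u+(I-P)x$ and $y=P\mu-t=Px-u$. The identity and the bounds on the norms follow, as does $\|y\|\geq\|u\|$. Since $\tau\cdot z$ is orthogonal to $\mathrm{Fix}(K)$,
$$r_\tau^2=\|z\|^2+\|y\|^2-2\langle\tau\cdot z,u\rangle .$$
So (5) holds unless $\langle\tau\cdot z,u\rangle>s$. Young's convolution inequality gives $\sum_\tau\langle\tau\cdot z,u\rangle^2\le\|z\|^2\|u\|_1^2$, which bounds the number of exceptions. $\square$

## 3 Absence of bias for a bounded noise

In this section $\nu$ has a density bounded by $f$, and $[\alpha,\alpha+a]$ is the smallest interval containing its support. In particular $af\ge1$. Constants depend only on $\nu$.

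### 3.1 The support condition

Let $t$ be regular. The observation lies in the Voronoi cell of $t$ when all the variables
$$S_\tau=\langle t-\tau\cdot t,Y\rangle=\psi(\tau)/2-\langle v_\tau,\varepsilon\rangle$$
are non-negative. Put $U_i=\alpha+a-\varepsilon(i)$ if $v_\tau(i)>0$, and $U_i=\varepsilon(i)-\alpha$ otherwise. The coordinates of $v_\tau$ sum to zero, so
$$S_\tau=\frac{\psi(\tau)-a\|v_\tau\|_1}{2}+\sum_i|v_\tau(i)|\,U_i. \tag{6}$$
The $U_i$ are independent, with essential infimum $0$. Hence $Y$ is almost surely in the cell if and only if $a\le w(t)$.

We recall from [2, 5] why this condition is necessary. If it fails, then $\mathbb E\max_\tau\langle\tau\cdot t,Y\rangle>\|t\|^2$, and $\lambda\mapsto J(\lambda t)$ has a negative derivative at $\lambda=1$.

For the converse we assume, until the statement of Theorem 2, that
$$a\le w(t),\qquad\delta_K(t)^2\ge2\log|K|+8\quad\text{for all subgroups }K\ne\{0\}. \tag{7}$$
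We fix $\mu$ with $r>0$ and use Section 2 with $w=a$. Our aim is to show that $A(\mu)<0$ once $d(t)$ exceeds a constant.

### 3.2 Contribution of the distant translations

A translation which moves $t$ much further than $r$ can only be selected when $S_\tau$ is unusually small or the fluctuation due to $x$ is unusually large. We first estimate the former event.

**Lemma 4.** *Let $\tau\ne0$, $q=\psi(\tau)/(4a^2)$ and $s_0=\psi(\tau)/(4eaf)$. Then $\mathbb P(S_\tau\le s)\le(s/s_0)^q$ for all $s>0$.*

*Proof.* We drop $\tau$ from the notation. We may assume that $s<s_0$, so that $s<\psi/4$. If $\|v\|_1<\psi/(2a)$, then $S>\psi/4$ by (6), and there is nothing to prove. So let $\|v\|_1\ge\psi/(2a)$.

Each $U_i$ is non-negative with density at most $f$. For $\lambda>0$ this gives
$$\mathbb Ee^{-\lambda U_i}\le f\int_0^{1/f}e^{-\lambda u}du\le\Big(1+\frac{\lambda}{2f}\Big)^{-1}.$$
The function
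$$\varphi(u)=\frac1u\log\Big(1+\frac{\lambda u}{2f}\Big)=\int_0^{\lambda/(2f)}\frac{d\beta}{1+\beta u}$$
is convex and decreasing. By (6) and Jensen's inequality with weights $|v(i)|/\|v\|_1$,
$$-\log\mathbb Ee^{-\lambda S}\ge\sum_i|v(i)|\,\varphi(|v(i)|)\ge\|v\|_1\,\varphi\Big(\frac{\psi}{\|v\|_1}\Big)\ge\frac{\psi}{2a}\varphi(2a)=q\log\Big(1+\frac{\lambda a}f\Big).$$
Thus $\mathbb P(S\le s)\le e^{\lambda s}(\lambda a/f)^{-q}$. The choice $\lambda=q/s$ gives the result. $\square$

**Lemma 5.** *There are constants $L\ge1$ and $C$ such that, if $\psi(\tau)\ge\max(Lr^2,32a^2)$, then*
$$\mathbb E(\ell_\tau-\ell_0)_+\le Cr^2e^{-3\psi(\tau)} .$$

*Proof.* With the same notation, $\ell_\tau-\ell_0=\langle\tau\cdot\mu-\mu,Y\rangle=\xi-S$, where
$$\xi=\langle x,v_{-\tau}\rangle+\langle\tau\cdot x-x,\varepsilon\rangle .$$
Let $k=q/4$, which is at least $2$. Lemma 4 gives
$$\mathbb E(s_0/S)^{2k}\le\int_0^\infty\min(1,u^{-2})\,du=2.$$
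Since $2k+2\le q$, the $L^{2k+2}$ norm of $\xi$ is at most $Cr\sqrt\psi$ by (2). Now $(\xi-S)_+\le|\xi|^{k+1}S^{-k}$, so the Cauchy–Schwarz inequality yields
$$\mathbb E(\xi-S)_+\le\sqrt2\,(Cr\sqrt\psi)^{k+1}s_0^{-k}\le C_1r^2\Big(\frac{C_2\,r}{\sqrt\psi}\Big)^{k-1}.$$
We have $k-1\ge\psi/(32a^2)$. It is enough to choose $L\geq 1$ with $C_2/\sqrt L\le e^{-96a^2}$. $\square$

To sum these bounds we count translations. If $B_{4m}$ is a subgroup, Lemma 3 and (7) show that it has at most $e^m$ elements. With Lemma 2 this gives $|B_m|\le Ce^m$ for all $m>0$, hence $\sum_\tau e^{-2\psi(\tau)}\le C$.

From now on let $m=Lr^2$, and assume $4d(t)^2\ge32a^2$. Every $\tau\notin B_m$ has $\psi(\tau)\ge\max(m,4d(t)^2)$. As $0\in B_m$, Lemma 5 gives
$$A(\mu)\le\mathbb E\max_{\tau\in B_m}\ell_\tau+Cr^2e^{-\max(m,\,4d(t)^2)}. \tag{8}$$

### 3.3 The template is the only minimum of the variance

Suppose first that $m<4d(t)^2$. Then $B_m=\{0\}$, and (8) reads
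$$A(\mu)\le-r^2/2+Cr^2e^{-4d(t)^2}.$$
This is negative when $d(t)$ exceeds a constant.

Suppose next that $m\ge4d(t)^2$. Then $r\ge2d(t)/\sqrt L$, so we may assume that $r$ exceeds any given constant. In particular the last term of (8) is at most $1/2$, and $r_\tau^2/2-3\ge r^2/4$ for all $\tau$. It suffices to prove that
$$\mathbb E\max_{\tau\in B_m}\ell_\tau\le-1. \tag{9}$$
Lemma 2 leaves two cases.

*First case: $|B_m|\le32m/a^2$.* For $\tau\in B_m$ we have $r_\tau\le r+\sqrt m\le Cr$. By (2), $\mathbb E(\ell_\tau+3)_+\le Cre^{-cr^2}$. The left side of (9) is therefore at most $-3+Cr^3e^{-cr^2}$, and (9) holds.

*Second case: $K=B_{4m}$ is a subgroup.* It is not $\{0\}$, because $m\ge4d(t)^2$. Take $y$ and $z$ from Lemma 3, so that $\|z\|\le Cr$. The term $\langle y,\varepsilon\rangle$ is centred and common to all the $\ell_\tau$ with $\tau\in K$. Removing it does not change the expected maximum, and leaves
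$$\ell'_\tau=\langle\tau\cdot z,\varepsilon\rangle-r_\tau^2/2 .$$
Apply (5) with $s=1$. If $\tau$ is not an exception, then (2) and (7) give
$$\mathbb E(\ell'_\tau+3)_+\le\mathbb Ee^{\ell'_\tau+3}\le e^{4-\delta_K(t)^2/2}\le1/|K| .$$
There are at most $Cr^6$ exceptions, and each satisfies $\mathbb E(\ell'_\tau+3)_+\le Cre^{-cr^2}$ by (2). Hence
$$\mathbb E\max_{\tau\in K}\ell_\tau\le-3+1+Cr^7e^{-cr^2}.$$
Since $B_m\subset K$, (9) holds again.

Thus $A(\mu)<0\le A(t)$ for every $\mu\notin[t]$. In the other direction, a template fixed by a subgroup $K\ne\{0\}$ is never a Fréchet mean, by Lemma 1 and $\kappa_K>0$. Together with Section 3.1 and Theorem 1, this establishes the main result.

**Theorem 2.** *Let $\nu$ be centred, with a bounded density, and let the smallest interval containing its support have finite length $a$. There is a constant $C=C(\nu)$ such that, for all $N$, $D$ and all templates $t$:*

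1. *If $[t]$ is a Fréchet mean of $[Y]$, then $t$ is regular, $a\le w(t)$, and*
$$\delta_K(t)\ge\sigma\sqrt{2\log|K|}-C\quad\text{for every subgroup }K.$$
2. *If $t$ is regular, $a\le w(t)$, $d(t)\ge C$, and*
$$\delta_K(t)\ge\sigma\sqrt{2\log|K|+8}\quad\text{for every subgroup }K\ne\{0\},$$
*then $[t]$ is the unique Fréchet mean of $[Y]$.*

*Remark 1.* In the second situation the empirical Fréchet means converge almost surely to $[t]$, by Ziezold's theorem [14]. Yet the noise has norm of order $N^{D/2}$, while $d(t)$ may stay bounded. By comparison, requiring any two possible observations to be already registered with each other forces $2d(t)^2\ge N^D\,\mathrm{Var}(\nu)$. To see this, apply the requirement to $t+\varepsilon$ and $t+(-\tau)\cdot\varepsilon$ and take expectations.

## 4 Size of the bias for an unbounded noise

An unbounded noise always leaves the cell, so there is a bias. We show that the radii $R_K$ still decide whether it can be large.

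Let $\nu$ satisfy (1), let $t$ be regular, and put $w=w(t)$. Assume that $\delta_K(t)\ge(1+\eta)R_K$ for all $K$, where $\eta\in(0,1)$. In this section constants depend only on $\eta$, and $\gamma=\eta/256$.

Let $[\mu]$ be a Fréchet mean and let $m_0=\max(r^2,d(t)^2)$. For $\tau\ne0$ we have
$$2d(t)\le\sqrt{\psi(\tau)}\le r+r_\tau\le2r_\tau.$$
So $\mathbb T\setminus\{0\}$ is the union of the sets
$$\Sigma_m=\{\tau\neq0:m\le r_\tau^2<2m\}\subset B_{8m},\qquad m=m_0,\,2m_0,\,4m_0,\dots$$

**Lemma 6.** *For each non-empty $\Sigma_m$,*
$$\mathbb E\max_{\tau\in\Sigma_m}(\ell_\tau+\gamma m)_+\le C(1+w^{-2})\sqrt m\,e^{-cm}.$$

*Proof.* For $\tau\in\Sigma_m$ we have $r_\tau^2/2-\gamma m\geq m/4$, so (2) gives $\mathbb E(\ell_\tau+\gamma m)_+\le3\sqrt m\,e^{-m/64}$. The required bound therefore holds for any subset of $\Sigma_m$ with at most $e^{m/128}+Cm/w^2$ elements.

By Lemma 2, we may thus assume that $K=B_{32m}$ is a subgroup and that $\log|K|>m/128$. Then
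$$\delta_K(t)^2/2\ge(1+2\eta)\log|K|\ge\log|K|+4\gamma m .$$
Apply Lemma 3 with $8m$ in place of $m$, and with $s=\gamma m$. We get $\|y\|,\|z\|\le5\sqrt m$. There are at most $Cm/w^2$ exceptions, and those in $\Sigma_m$ are covered by the first paragraph. Every other $\tau\in K$ satisfies
$$\ell_\tau+\gamma m\le\Big(\langle\tau\cdot z,\varepsilon\rangle-\frac{\|z\|^2}2-\log|K|-\gamma m\Big)+\Big(\langle y,\varepsilon\rangle-\gamma m\Big).$$
Bound the positive part of the first bracket by its exponential and sum over $K$. By (2) this contributes at most $e^{-\gamma m}$. The second bracket does not depend on $\tau$, and contributes at most $10\sqrt m\,e^{-\gamma^2m/50}$. Finally $16m\ge\delta_K(t)^2\ge2\log2$, so $e^{-\gamma m}\le C\sqrt m\,e^{-\gamma m}$. $\square$

The sum of these bounds over $m=2^jm_0$ is at most $C(1+w^{-2})e^{-cm_0}$. Hence
$$0\le A(\mu)\le\mathbb E\max(\ell_0,-\gamma m_0)+C(1+w^{-2})e^{-cm_0}.$$
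Since $\ell_0=\langle x,\varepsilon\rangle-r^2/2$ and $r^2\le m_0$,
$$\max(\ell_0,-\gamma m_0)\le\langle x,\varepsilon\rangle-\frac{\gamma r^2}2+\Big(-\langle x,\varepsilon\rangle-\frac{\gamma m_0}2\Big)_+ .$$
By (2), the last term has expectation at most $Ce^{-cm_0}$. So $r^2\le C(1+w^{-2})e^{-cm_0}$, and we have obtained the following bound.

**Theorem 3.** *Let $\nu$ satisfy (1) and let $\eta\in(0,1)$. If $t$ is regular and $\delta_K(t)\ge(1+\eta)R_K$ for every subgroup $K$, then every Fréchet mean satisfies*
$$\rho([\mu],[t])\le C\sigma\Big(1+\frac\sigma{w(t)}\Big)\exp\Big(-c\,\frac{d(t)^2}{\sigma^2}\Big),$$
*where $c,C>0$ depend only on $\eta$.*

*Remark 2.* Fix $\nu$ and consider regular templates whose contrast is bounded below. If $\delta_K(t)\ge(1+\eta)R_K$ for all $K$, the bias is bounded independently of $N$ and $D$, and it is exponentially small in $d(t)^2$. If instead $\delta_K(t)\le(1-\eta)R_K$ for some $K$, Theorem 1 shows that the bias is at least $\eta R_K/2-C$, which diverges with $|K|$.

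## 5 Two examples

### 5.1 Step functions

Let $D=1$ and let $N$ be prime, so that the only non-trivial subgroup is $\mathbb T$. Take $t=b\,\mathbf 1_{\{1,\dots,l\}}$ with $b>0$ and $1\le l\le N/2$. Then
$$w(t)=b,\qquad d(t)=b/\sqrt2,\qquad\delta_{\mathbb T}(t)^2=b^2l\,(1-l/N).$$
Let $\nu$ be as in Theorem 2, and let $b$ exceed a large enough constant. No observation is ever wrongly registered with $t$. If $b^2l(1-l/N)\ge\sigma^2(2\log N+8)$, there is no bias at all.

On the other hand, the bias is always at least $\sigma\sqrt{2\log N}-b\sqrt l-C$. Keeping $b$ and $l$ fixed and letting $N$ grow makes it arbitrarily large. So the converse of [2, Theorem 1] fails for every such white noise.

The hypothesis on $d(t)$ in Theorem 2 cannot simply be removed. Take $N\ge11$, $b=2$ and $l=(N-1)/2$, and for the moment let the pixels of $\varepsilon$ be uniform on $\{-1,1\}$. Let $\mu=t+\frac18\mathbf 1_{\{l+3\}}$. Keeping only $\tau=0$ and $\tau=-1$ in (4),
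$$A(\mu)\ge-\frac1{128}+\mathbb E\Big(\frac{\varepsilon(l+4)-\varepsilon(l+3)}8-4+2\varepsilon(l+1)-2\varepsilon(1)\Big)_+=-\frac1{128}+\frac1{64}.$$
This lower bound involves four pixels. It stays positive when $\nu$ is uniform on $[-1,-1+s]\cup[1-s,1]$, for a small $s>0$ independent of $N$. For this law $a=w(t)$, so $A(t)=0$, and $\delta_{\mathbb T}(t)^2$ is of order $N$. Still $[t]$ is not a Fréchet mean.

### 5.2 A rotation-invariant noise

We now drop independence, and suppose that $\varepsilon$ is square integrable with a law invariant under all orthogonal maps. Let $t$ be regular and $n=N^D$. Then $Y$ stays in the cell if and only if $\|\varepsilon\|\le d(t)$ almost surely. As in Section 3.1, this is necessary for the absence of bias.

We show that it is also sufficient, by a rearrangement argument. A related recovery result for the $k$-median problem assumes a radially decreasing density [4, Theorem 8]. Here no such assumption is needed.

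By conditioning on $\|\varepsilon\|$, we may take $\varepsilon$ uniform on a sphere of radius $b\in(0,d(t)]$, the case $b=0$ being trivial. The variance splits into a term on the constant images and a term on their orthogonal complement $H$. The first is minimal exactly when $\mu$ and $t$ have the same average. We therefore project everything on $H$ and keep the same names. Now $R=\|t\|\ge b$, and $Y$ has a density proportional to $(b^2-\|y-t\|^2)^{-1/2}$ on a ball of $H$.

For a unit vector $\omega\in H$ put $\Phi(\omega)=\mathbb E\max_\tau\langle\tau\cdot\omega,Y\rangle$. For $\lambda\ge0$,
$$J(\lambda\omega)-J(t)=\lambda^2-2\lambda\Phi(\omega)+R^2 .$$
It suffices to prove that $\Phi(\omega)\le R$, with equality only if $R\omega\in[t]$. For $n=2$ this is immediate, so let $n\ge3$.

In polar coordinates on $H$,
$$\Phi(\omega)=\int\max_\tau\langle\tau\cdot\omega,\theta\rangle\;g(\langle\theta,t\rangle)\,d\theta,$$
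where $\theta$ runs over the unit sphere. The weight $g(p)$ vanishes for $p\le\sqrt{R^2-b^2}$. For larger $p$, put $\beta=\sqrt{p^2-R^2+b^2}$. Up to a constant factor,
$$g(p)=\int_{p-\beta}^{p+\beta}\frac{s^{n-1}\,ds}{\sqrt{\beta^2-(s-p)^2}}=\int_0^\pi(p+\beta\cos\phi)^{n-1}d\phi .$$
Odd powers of $\cos\phi$ integrate to zero. What remains is a polynomial in $p$ and $\beta^2$ with non-negative coefficients, so $g$ is strictly increasing where it is positive.

For $0<s<g(R)$, the set $\Gamma_s=\{\theta:g(\langle\theta,t\rangle)>s\}$ is thus a cap centred at $t/R$. It lies in the interior of the cell of $t$, which is a cone, so its translates are disjoint. Choose a measurable fundamental domain $F$ of the sphere inside the cell of $\omega$. Then $F_s=F\cap\bigcup_\tau\tau\cdot\Gamma_s$ has the same area as $\Gamma_s$, and
$$\int_{\Gamma_s}\max_\tau\langle\tau\cdot\omega,\theta\rangle\,d\theta=\int_{F_s}\langle\omega,\theta\rangle\,d\theta\le\int_{\Gamma_s}\langle t/R,\theta\rangle\,d\theta .$$
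Indeed, among sets of a given area, the integral of $\langle\omega,\theta\rangle$ is largest exactly for the cap centred at $\omega$.

Integrating over $s$ gives $\Phi(\omega)\le\mathbb E\langle t/R,Y\rangle=R$. If equality holds, then for almost every $s$ the set $F_s$ is, up to a null set, a cap centred at $\omega$. Letting $s$ tend to $g(R)$ shows that $R\omega\in[t]$. This proves:

**Theorem 4.** *Let $t$ be regular and let $\varepsilon$ be square integrable, with an orthogonally invariant law. On every torus, $[t]$ is a Fréchet mean of $[Y]$ if and only if $\|\varepsilon\|\le d(t)$ almost surely. It is then the only one.*

## Discussion

For a bounded white noise with a bounded density, we have identified two causes of bias. The first, found in [2], is that some observations are wrongly registered with the template. It can be read on the gradient of the variance. The second is that near a singularity with a large isotropy group, fitting the noise gains more than fitting the part of the template which breaks the symmetry. It can occur while the template is a local minimum and every registration is correct.

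The hope expressed in [2] was that the Fréchet mean remains usable when the noise is low and the template is far from the singularities. Theorems 2 and 3 confirm it when the noise is compared with $w(t)$ and $d(t)$, and they give the distance required. The parameters $N$ and $D$ enter the thresholds only through the orders of the subgroups, the largest radius being $\sigma\sqrt{2D\log N}$. The scale of the noise in these radii is its sub-Gaussian constant rather than its variance.

Some cases remain undecided. Theorem 2 leaves a window of bounded width around the radii $R_K$, and its second part does not cover templates with $d(t)<C$. The bound of Theorem 3 is weak when the contrast is very small, as for a smooth image at high resolution. Sections 1 to 4 apply unchanged to any finite abelian group acting on itself. Lemmas 1 and 2 both use commutativity, and we do not know the corresponding criterion for general groups of deformations.
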